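# The Optimal Rate of Learning with Hidden Weight Noise and Gradient Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— When weight noise belongs to the device, the learner sees gradients taken at corrupted weights but never sees the corruption. With multiplicative noise, gradient descent is then known to miss the weights that are best for the noisy network. We show that these weights can still be learned from such gradients, and we determine how fast. For convex Lipschitz losses with $n$ weights, $T$ noisy gradients and multiplicative noise of variance $S_M$, the minimax error is $T^{-1/2}+\sqrt{S_M}\min\{T^{-1/3},n^{1/4}T^{-1/2}\}$, up to logarithmic factors in $T$. In high dimension, hiding the noise therefore changes the best possible exponent from $1/2$ to $1/3$. Any fixed amount of additive weight noise restores the exponent $1/2$, uniformly in $n$. For nonconvex losses, a rule using one gradient per step drives the gradient of the desired objective to zero with probability one.**

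***Keywords*— additive noise, multiplicative noise, Langevin noise, fault tolerance, minimax rate, convergence**

## 1. INTRODUCTION

Training with noisy weights has been studied since the early 1990s as a way to improve fault tolerance and generalization [2, 7]. It is now used to prepare networks for analog hardware [20, 22]. If the noise persists after training, the desired objective is the expected loss $J$ of the noisy network.

A series of papers examined what gradient descent does under such noise, for radial basis function (RBF) networks [13], multilayer perceptrons [11, 14] and general losses [12]. With additive weight noise (AWN), its mean update follows the gradient of $J$. With multiplicative weight noise (MWN), it does not. Su and Sum [5] combined AWN, MWN and Langevin gradient noise in one model and concluded that learning in this model might not improve generalization. These results concern one algorithm. They leave open whether any algorithm can minimize $J$ from such gradients, and at what cost.

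The known remedies use more information. Simulated noise is visible, so one can differentiate through it. For RBF networks, the form of the loss gives an explicit correction [24]. MWN is also an instance of a decision-dependent distribution. In that literature the learner sees the samples [9], or uses loss values at a cost that grows with the dimension [23]. Recent work on perturbed forward and backward passes [4] bounds the error of the uncorrected method relative to the noise-free loss. To our knowledge, neither a consistent method for general losses nor a lower bound beyond the classical $T^{-1/2}$ [3] was known for gradients with hidden MWN.

This paper gives both. For convex losses, with gradients of size $K$ and weights of norm at most $R$, the minimax error under MWN is

$$
KR\left(\frac1{\sqrt T}+\sqrt{S_M}\,\min\left\{\frac1{T^{1/3}},\frac{n^{1/4}}{\sqrt T}\right\}\right)
$$

up to powers of $\ln T$. The upper bound holds with any amount of AWN and improves as the AWN grows. No small-noise expansion is used. The key observation is that a suitable random rescaling of a programmed weight shifts the mean of its hidden noise while leaving the variance exactly unchanged.

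Several tools are borrowed. The rescaling is a barrier stopping rule of the kind introduced by Root [6]. Extracting curvature from simultaneously perturbed gradients follows Spall [10]. We also use defensive mixtures [19], extrapolation to zero perturbation as in [15], and a wall that hides the informative part of a loss as in [18]. The exponent $1/3$ occurs in [21] for oracles with a postulated tradeoff between bias and variance. Here it is derived from the noise model itself.

Section 2 defines the model. Section 3 treats the objective function, convergence, and the upper and lower bounds. Section 4 concludes.

## 2. MODEL

Let $F:\mathbb R^n\to\mathbb R$ be the loss. In one *query*, the learner programs a weight vector $\mathbf u$, and the device forms

$$
\tilde{\mathbf u}=\mathbf u+\mathbf b_A+\mathbf b_M\otimes\mathbf u. \tag{1}
$$

Here $\otimes$ is the elementwise product. The vectors $\mathbf b_A\sim N(\mathbf 0,S_A\mathbf I)$ and $\mathbf b_M\sim N(\mathbf 0,S_M\mathbf I)$ are independent and fresh in each query. The learner receives only a random vector $\mathbf g$, drawn from a law determined by $\tilde{\mathbf u}$, such that

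$$
E[\mathbf g\mid\tilde{\mathbf u}]=\nabla F(\tilde{\mathbf u}),\qquad E[\|\mathbf g\|^2\mid\tilde{\mathbf u}]\le K^2. \tag{2}
$$

This covers the gradient $\nabla F(\tilde{\mathbf u})+\mathbf b_L$ of [5], where $\mathbf b_L$ is Gaussian Langevin noise. A known offset in that noise can be subtracted. An unknown offset cannot be distinguished from a linear term of $F$, so we omit it. Model (2) also covers on-line learning from fresh examples, in which case $F$ is the population loss.

The desired objective is

$$
J(\mathbf x)=E[F(\tilde{\mathbf x})]. \tag{3}
$$

We work under the following assumptions.

- The variances are known, with $0<S_M\le1$ and $S_A\ge0$. We write $\sigma=\sqrt{S_M}$.
- $F$ is continuously differentiable or convex. In the convex case $\nabla$ may denote a fixed measurable subgradient. By (2), $F$ is $K$-Lipschitz.
- In Sections 3.3 and 3.4, $F$ is convex. The learner makes $T\ge3$ adaptive, possibly random, queries with $\|\mathbf u\|\le2R$. It outputs $\hat{\mathbf x}$ with $\|\hat{\mathbf x}\|\le R$.

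The minimax error is

$$
\mathcal E_T=\inf_{\text{learners}}\ \sup_{F,\,\mathbf g}\Big(E[J(\hat{\mathbf x})]-\min_{\|\mathbf x\|\le R}J(\mathbf x)\Big). \tag{4}
$$

The relative strength of the two weight noises is $\Gamma=\max\{1,S_MR^2/S_A\}$, with $\Gamma=\infty$ if $S_A=0$.

We write $\mathbf e=(1,\dots,1)^T$, $\phi$ for the standard normal density, and $\|\cdot\|_\phi$ for the norm of $L^2(\phi)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3. EFFECT OF HIDDEN NOISE

### 3.1. Objective Function

Fix $\mathbf x$ and put

$$
\boldsymbol\gamma(\mathbf z)=E\big[\nabla F((\mathbf e+\sigma\mathbf z)\otimes\mathbf x+\mathbf b_A)\big],
$$

so that $\|\boldsymbol\gamma(\mathbf z)\|\le K$. With $\mathbf Z\sim N(\mathbf 0,\mathbf I)$, differentiation of (3) gives

$$
\nabla J(\mathbf x)=\mathbf G+\sigma\mathbf A,\qquad \mathbf G=E[\boldsymbol\gamma(\mathbf Z)],\quad \mathbf A=E[\mathbf Z\otimes\boldsymbol\gamma(\mathbf Z)]. \tag{5}
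$$

If $\mathbf Z$ were visible, $(\mathbf e+\sigma\mathbf Z)\otimes\mathbf g$ would be an unbiased estimate of $\nabla J$. Plain gradient descent uses $\mathbf g$, whose mean is $\mathbf G$. This causes two problems.

First, $\mathbf G$ need not be the gradient of any function. For $F=\cos(x_1+x_2)$,

$$
\mathbf G=-\sin(x_1+x_2)\,e^{-S_A-S_M\|\mathbf x\|^2/2}\,(1,1)^T,
$$

which has nonzero curl. The line integral in the objective proposed in [5] is likewise path dependent for this $F$.

Second, following $\mathbf G$ can leave an error of order $\sigma R$. Take $S_A=0$ and

$$
F=\sqrt{(\sigma R/10)^2+(x_1-x_2)^2}-\sigma(x_1+x_2)/4 .
$$

On the line $x_1=x_2$, symmetry gives $\mathbf G=-(\sigma/4)(1,1)^T$. The mean update therefore runs from $\mathbf 0$ to the boundary of the ball. There $J$ exceeds $J(\mathbf 0)$ by at least $(\sqrt{2/\pi}-\sqrt2/4-1/10)\sigma R>\sigma R/3$.

The missing vector $\mathbf A$ consists of derivatives with respect to the mean of the noise at fixed variance. Changing a programmed weight moves the mean and the variance together. The next lemma separates them.

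**Lemma 1** *Let $w>0$ and $|m|\le w$. There is a random variable $\zeta\in[-w,w]$ such that, for an independent $\xi\sim N(1,S_M)$, the product $\zeta\xi$ has law $N(m,S_Mw^2)$.*

**Proof:** Let $X$ be a Brownian motion started at $m$. Put $t_1=S_Mw^2$ and

$$
t_0=\inf\{t\ge0:\ t+S_MX_t^2\ge t_1\}.
$$

Since $S_Mm^2\le t_1$, continuity gives $t_0\le t_1$ and $t_1-t_0=S_MX_{t_0}^2$. Set $\zeta=X_{t_0}$, so that $|\zeta|\le w$. By the strong Markov property, the law of $X_{t_1}$ given the path up to $t_0$ is $N(\zeta,S_M\zeta^2)$. This is also the conditional law of $\zeta\xi$. Hence $\zeta\xi$ has the law of $X_{t_1}$, which is $N(m,t_1)$. **Q.E.D.**

Suppose the learner programs $u_i=\zeta_ix_i$ with independent multipliers $\zeta_i$. Then

$$
\tilde{\mathbf u}=(\mathbf e+\sigma\mathbf Z)\otimes\mathbf x+\mathbf b_A,\qquad Z_i=\frac{\zeta_i(1+b_{Mi})-1}{\sigma}.
$$

By Lemma 1, the learner can give each $Z_i$ any of the laws

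$$
N(-s,1)\quad(0\le s\le1),\qquad N(0,3/2). \tag{6}
$$

These correspond to $(m,w)=(1-\sigma s,1)$ and $(1,\sqrt{3/2})$. In every case $\|\mathbf u\|\le2\|\mathbf x\|$. The laws of the multipliers do not depend on $F$, $\mathbf x$ or $S_A$.

Given $\mathbf Z$, the response $\mathbf g$ is independent of the learner's choices among (6). Its conditional mean is $\boldsymbol\gamma(\mathbf Z)$, and its conditional second moment is at most $K^2$.

### 3.2. Convergence

Lemma 1 already gives a consistent rule. At step $t$, draw independent fair signs $\epsilon_i$. Give $Z_i$ the law $N(0,1)$ if $\epsilon_i=1$ and the law $N(-\delta_t,1)$ otherwise. With step size $\mu_t$ and weight decay $\lambda>0$, update

$$
\mathbf x(t+1)=\mathbf x(t)-\mu_t\left(\Big(\mathbf e+\frac{2\sigma}{\delta_t}\boldsymbol\epsilon\Big)\otimes\mathbf g+\lambda\mathbf x(t)\right). \tag{7}
$$

Let $V(\mathbf x)=J(\mathbf x)+\lambda\|\mathbf x\|^2/2$.

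**Theorem 1 (Convergence)** *Let $F$ be continuously differentiable, not necessarily convex. Assume that $S_A>0$ or that $\nabla F$ is Lipschitz. Let $\mu_t>0$ and $0<\delta_t\le1$ satisfy*

$$
\sum_t\mu_t=\infty,\qquad\sum_t\mu_t\delta_t<\infty,\qquad\sum_t\mu_t^2/\delta_t^2<\infty .
$$

*Then, with probability one, $V(\mathbf x(t))$ converges and $\nabla V(\mathbf x(t))\to\mathbf 0$.*

**Proof:** Constants in this proof may depend on the problem, but not on $t$ or $\mathbf x$. The function $\mathbf P(\mathbf s)=E[\boldsymbol\gamma(\mathbf Z-\mathbf s)]$, with $\mathbf Z$ standard normal, is a Gaussian convolution of a function bounded by $K$. Its first and second derivatives are therefore uniformly bounded. Also $\mathbf P(\mathbf 0)=\mathbf G$ and $\partial_iP_i(\mathbf 0)=-A_i$. Taylor's formula gives

$$
E[g_i]=G_i+O(\delta_t),\qquad E[2\epsilon_ig_i/\delta_t]=A_i+O(\delta_t).
$$

Write $\nabla V_t=\nabla V(\mathbf x(t))$. By (5), the step in (7) is $-\mu_t(\nabla V_t+\boldsymbol\beta_t+\mathbf m_t)$. Here $\|\boldsymbol\beta_t\|\le C\delta_t$, and $\mathbf m_t$ is a martingale difference with conditional second moment at most $C/\delta_t^2$.

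Either assumption makes $\nabla V$ Lipschitz. Since $J$ is Lipschitz, $V$ is bounded below. As $\mu_t\to0$, for large $t$ we have

$$
E[V(\mathbf x(t+1))\mid\mathbf x(t)]\le V(\mathbf x(t))-\frac{\mu_t}4\|\nabla V_t\|^2+C\Big(\mu_t\delta_t^2+\frac{\mu_t^2}{\delta_t^2}\Big).
$$

The last term is summable. By supermartingale convergence [8], $V(\mathbf x(t))$ converges and $\sum_t\mu_t\|\nabla V_t\|^2<\infty$ almost surely. In particular $\liminf\|\nabla V_t\|=0$. The series $\sum_t\mu_t(\boldsymbol\beta_t+\mathbf m_t)$ also converges almost surely.

Suppose that $\|\nabla V_t\|>2a>0$ infinitely often. From each such time, follow the iterates until $\|\nabla V_t\|$ first falls below $a$. The displacement over this passage is at most

$$
\frac1a\sum\mu_t\|\nabla V_t\|^2+\Big\|\sum\mu_t(\boldsymbol\beta_t+\mathbf m_t)\Big\|,
$$

with both sums taken over the passage. This tends to zero, while $\nabla V$ changes by at least $a$. That contradicts the Lipschitz property. **Q.E.D.**

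### 3.3. Upper Bound

Rule (7) perturbs many weights slightly. To reach the optimal rate, we instead perturb a small random fraction of the weights, each by nearly the size of its noise. The argument has three steps. We construct a one-sided differentiation formula, turn it into an estimate of $\mathbf A$, and use the estimate in projected gradient descent.

**Lemma 2** *For each integer $k\ge1$ there is a signed measure $\omega$ on $k+1$ points of $[0,1]$, of total variation $2k^2$, with the following property. If $f$ is an entire function with values in a complex Banach space and $\|f(t)\|\le Q$ for $|t|\le4$, then*

$$
\Big\|\int f\,d\omega-f'(0)\Big\|\le2^{-k}Q .
$$

**Proof:** Let $t_j=(1-\cos(j\pi/k))/2$ for $0\le j\le k$. Let $\omega(\{t_j\})$ be the derivative at $0$ of the $j$th Lagrange basis polynomial for these nodes. Then $\int P\,d\omega=P'(0)$ for every polynomial $P$ of degree at most $k$.

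The weight at $t_j$ has sign $(-1)^{j-1}$. The Chebyshev polynomial of degree $k$ in $1-2t$ equals $(-1)^j$ at $t_j$ and has derivative $-2k^2$ at $0$. So the total variation is $2k^2$.

By Cauchy's estimate, the $j$th Taylor coefficient of $f$ has norm at most $4^{-j}Q$. The error is thus at most $2k^2Q\sum_{j>k}4^{-j}\le2^{-k}Q$. **Q.E.D.**

Fix $k=\lceil\log_2T\rceil$. Let $\bar\omega=|\omega|/(2k^2)$, and let $\varsigma(t)$ be the sign of $\omega(\{t\})$. For $0<p\le1/2$, a *$p$-probe* at $\mathbf x$ is one query in which each coordinate is treated independently as follows.

- With probability $1-p$, take $Z_i\sim N(0,1)$ and set $h_i=0$.
- With probability $p/2$, take $Z_i\sim N(0,3/2)$ and set $h_i=0$.
- With probability $p/2$, draw $t\sim\bar\omega$, take $Z_i\sim N(-t/\sqrt k,1)$, and set $h_i=-4k^{5/2}\varsigma(t)/p$.

The vector $\mathbf h\otimes\mathbf g$ will estimate $\mathbf A$. The second case prevents the gradient from concentrating on the coordinates with $h_i\ne0$, which keeps the variance independent of $n$.

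Put $L_t(z)=\exp(-tz/\sqrt k-t^2/(2k))$. In a $p$-probe, $Z_i$ has density $(1+pq)\phi$, where

$$
q(z)=\frac{e^{z^2/6}}{\sqrt6}+\frac12\int L_t(z)\,\bar\omega(dt)-1 .
$$

Since $0\le L_t(z)\le e^{|z|/\sqrt k}$ for $t\in[0,1]$, we have

$$
\int q\phi=0,\qquad\int(1+z^2)q^2\phi\le C,\qquad1+pq(z)\ge\tfrac13\max\{1,pe^{z^2/6}\}. \tag{8}
$$

Let $J_p(\mathbf x)=E[F((\mathbf e+\sigma\mathbf Z)\otimes\mathbf x+\mathbf b_A)]$ under this law of $\mathbf Z$. It is convex in $\mathbf x$. Let $E_0$ denote expectation with $\mathbf Z$ standard normal, and define the vector polynomial $\mathbf A(p)$ by

$$
A_i(p)=E_0\Big[Z_i\,\gamma_i(\mathbf Z)\prod_{j\ne i}(1+pq(Z_j))\Big]. \tag{9}
$$

Thus $\mathbf A(0)=\mathbf A$. Put $n_*=\min\{n,\Gamma\}$.

**Lemma 3** *Let $\|\mathbf x\|\le R$. A $p$-probe at $\mathbf x$ satisfies*

*(a) $\|E[\mathbf h\otimes\mathbf g]-\mathbf A(p)\|\le CK\sqrt k/T$;*

*(b) $E\|\mathbf h\otimes\mathbf g\|^2\le CK^2k^5p^{-1-1/k}$;*

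*(c) $\|\nabla J_p(\mathbf x)-E[\mathbf g]-\sigma\mathbf A(p)\|\le C\sigma Kp$ and $|J_p(\mathbf x)-J(\mathbf x)|\le C\sigma KRp$.*

*In addition,*

*(d) $\|\mathbf A(p)\|\le CK$ for all complex $p$ with $|p|\le2/\sqrt{n_*}$.*

**Proof:** For $f\in L^2(\phi)$, define $\mathbf A_f(p)$ by replacing the factor $Z_i$ in (9) with $f(Z_i)$. Apply the Cauchy–Schwarz inequality to each entry and use $1\le3(1+pq(Z_i))$. For $0<p\le1/2$ this gives

$$
\|\mathbf A_f(p)\|^2\le3\|f\|_\phi^2\sum_iE[\gamma_i(\mathbf Z)^2]\le3K^2\|f\|_\phi^2. \tag{10}
$$

(a) By construction, $E[\mathbf h\otimes\mathbf g]=\mathbf A_\ell(p)$ with $\ell=-\sqrt k\int L_t\,\omega(dt)$. The map $t\mapsto L_t$ is entire with values in $L^2(\phi)$. Its norm is $e^{|t|^2/(2k)}$, and its derivative at $0$ is $-z/\sqrt k$. Lemma 2 gives $\|\ell-z\|_\phi\le e^8\sqrt k/T$. Now use (10).

(b) Bayes' formula, (8) and the inequality $\max\{1,v\}\ge v^{1/k}$ give

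$$
E[h_i^2\mid Z_i=z]\le\frac{24k^5}{p}\cdot\frac{e^{|z|/\sqrt k}}{p^{1/k}e^{z^2/(6k)}}\le24e^{3/2}k^5p^{-1-1/k}.
$$

The claim follows because $\mathbf h$ and $\mathbf g$ are independent given $\mathbf Z$.

(c) As in (5), $\nabla J_p=E[\mathbf g]+\sigma E[\mathbf Z\otimes\boldsymbol\gamma(\mathbf Z)]$. The last expectation equals $\mathbf A(p)+p\mathbf A_{zq}(p)$. So (8) and (10) give the first bound.

Talagrand's inequality [16] states that the squared quadratic Wasserstein distance from a law to $N(0,1)$ is at most twice its relative entropy. Relative entropy is at most the $\chi^2$ divergence, which here equals $p^2\|q\|_\phi^2$. We can therefore couple each $Z_i$, independently, with a standard normal $Z_i'$ so that $E(Z_i-Z_i')^2\le Cp^2$. Then

$$
|J_p(\mathbf x)-J(\mathbf x)|\le\sigma K\,E\|(\mathbf Z-\mathbf Z')\otimes\mathbf x\|\le C\sigma KRp .
$$

(d) Let $\mathbf y=(\mathbf e+\sigma\mathbf Z)\otimes\mathbf x+\mathbf b_A$ and $\bar q_j=E_0[q(Z_j)\mid y_j]$. Conditioning on $\mathbf y$ in (9) gives

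$$
A_i(p)=E_0\Big[\partial_iF(\mathbf y)\,E_0[Z_i\mid y_i]\prod_{j\ne i}(1+p\bar q_j)\Big].
$$

The Gaussian pair $(Z_j,y_j)$ has squared correlation $\rho_j^2=S_Mx_j^2/(S_A+S_Mx_j^2)$, read as $0$ if $x_j=0$. Conditioning on $y_j$ multiplies the norm of the Hermite component of degree $l$ by $|\rho_j|^l$. As $q$ has mean zero, $E_0\bar q_j=0$ and $E_0\bar q_j^2\le\rho_j^2\|q\|_\phi^2$. Moreover $\sum_j\rho_j^2\le n_*$. By Cauchy–Schwarz and independence,

$$
\|\mathbf A(p)\|^2\le K^2\prod_j(1+C|p|^2\rho_j^2)\le K^2e^{C|p|^2n_*}.
$$

**Q.E.D.**

**Theorem 2 (Upper bound)** *For every $n\ge1$, $T\ge3$ and $S_A\ge0$,*

$$
\mathcal E_T\le\frac{CKR}{\sqrt T}\Big(1+\sigma(\ln T)^{9/2}\min\{T^{1/6},n^{1/4},\Gamma^{1/4}\}\Big).
$$

**Proof:** Suppose $\hat{\mathbf g}$ estimates a subgradient of a convex function with bias at most $\beta$ and second moment at most $Q^2$. Start at $\mathbf 0$, take $N$ steps of size $\mu=R/(Q\sqrt N)$, and project onto the ball of radius $R$ after each step. For every $\mathbf x^*$ in the ball,

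$$
\|\mathbf x(t+1)-\mathbf x^*\|^2\le\|\mathbf x(t)-\mathbf x^*\|^2-2\mu\,\hat{\mathbf g}\cdot(\mathbf x(t)-\mathbf x^*)+\mu^2\|\hat{\mathbf g}\|^2 .
$$

Summing and using convexity shows that the average iterate has expected error at most

$$
RQ/\sqrt N+2R\beta. \tag{11}
$$

*Case $n_*\ge T^{2/3}$.* At each step make one $p$-probe with $p=T^{-1/3}/2$, and use $\hat{\mathbf g}=\mathbf g+\sigma\mathbf h\otimes\mathbf g$. Note that $p^{-1/k}\le4$. By Lemma 3(a)–(c), (11) applies to $J_p$ with $N=T$ and

$$
\beta=C\sigma K(p+\sqrt k/T),\qquad Q=CK(1+\sigma k^{5/2}p^{-1/2}).
$$

Passing from $J_p$ to $J$ costs $C\sigma KRp$. The total error is at most $CKR(T^{-1/2}+\sigma k^{5/2}T^{-1/3})$.

*Case $n_*<T^{2/3}$.* Here we extrapolate to $p=0$. Let $p_0=1/(2\sqrt{n_*})$. At each step, make one plain query at $\mathbf x$, with response $\mathbf g'$. Then draw $t\sim\bar\omega$, make a $(p_0t)$-probe, and use

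$$
\hat{\mathbf g}=\mathbf g'+2\sigma k^2\varsigma(t)\,t\;\mathbf h\otimes\mathbf g .
$$

If $t=0$, the probe and the second term are omitted. Lemma 2, applied to $f(t)=t\mathbf A(p_0t)$ with the bound of Lemma 3(d), gives

$$
\Big\|\int t\,\mathbf A(p_0t)\,\omega(dt)-\mathbf A\Big\|\le CK/T .
$$

Together with (5) and Lemma 3(a), this bounds the bias relative to $\nabla J$ by $\beta=C\sigma Kk^{5/2}/T$.

Since $t^{1-1/k}\le1$ and $p_0^{-1/k}\le4$, Lemma 3(b) allows $Q=CK(1+\sigma k^{9/2}n_*^{1/4})$. Apply (11) to $J$ with $N=\lfloor T/2\rfloor$. **Q.E.D.**

### 3.4. Lower Bound

The hard losses group the weights in pairs. The best size for a pair depends on how strongly the loss penalizes the difference of its two noisy weights. If the two weights are programmed equal, this penalty enters the gradient with a hidden fair sign, and the gradient noise masks it. Programming them unequal biases the sign. But if this is done too much, an uninformative branch of the loss takes over.

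For $a\in\{1,2\}$, let $H_a(v)=\sqrt{a^2+v^2}$. With $Z\sim N(0,1)$, put

$$
\kappa_a(r)=E[H_a(rZ)]-r/2,\qquad r\ge0 .
$$

The function $\kappa_1$ is strictly convex, with $\kappa_1'(0)=-1/2$. It is nonnegative and tends to infinity, because $\sqrt{2/\pi}>1/2$. So it has a unique minimizer $r_*>0$, and $\kappa_2(r)=2\kappa_1(r/2)$ has minimizer $2r_*$. Write $\kappa_a^*$ for the minima. There is an absolute $c_0>0$ such that

$$
\kappa_1(r)\ge\kappa_1^*+c_0\ \ (r\ge\tfrac32r_*),\qquad\kappa_2(r)\ge\kappa_2^*+c_0\ \ (r\le\tfrac32r_*). \tag{12}
$$

Fix an integer $1\le d\le n/2$. Rescaling the weights and the loss preserves $\Gamma$ and $\mathcal E_T/(KR)$. We may thus take $R=2r_*\sqrt d$ and $K=3\sqrt d$. Put $b^2=2S_A/S_M$. We assume $b^2\le c_1$, choose $0<\eta\le1/2$, and set

$$
\tau=\eta+C_1\big(b^2+d^{-1/2}\ln(1/\eta)\big). \tag{13}
$$

The absolute constants $c_1\le1$ and $C_1\ge2$ are fixed in Lemma 4.

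For $\mathbf y\in\mathbb R^n$ and $i\le d$, let

$$
D_i=(y_{2i-1}-y_{2i})/\sigma,\qquad M_i=(y_{2i-1}+y_{2i})/\sqrt2 .
$$

For an unknown $\theta\in\{1,2\}^d$, define

$$
\Psi_\theta=\sum_{i=1}^d\big(H_{\theta_i}(D_i)-M_i/2\big),\qquad W=\sum_{i=1}^d\big(|D_i|-\sqrt{2/\pi}\,M_i\big),
$$

$$
F_\theta=\sigma\sqrt d\,\ln\Big(e^{\eta\Psi_\theta/\sqrt d}+e^{(W-\tau d)/\sqrt d}\Big). \tag{14}
$$

This loss is convex. Put $U=(W-\eta\Psi_\theta)/\sqrt d$ and $\Lambda=1/(1+e^{U-\tau\sqrt d})$.

At $\mathbf y=\tilde{\mathbf u}$, the device draws a bit $B$ with mean $\Lambda$ and returns

$$
\mathbf g=B\,\sigma\eta\nabla\Psi_\theta+(1-B)\,\sigma\nabla W+\mathbf b_L. \tag{15}
$$

Here $\mathbf b_L$ has independent $N(0,2)$ entries in the first $2d$ coordinates and zeros elsewhere. The conditional mean of $\mathbf g$ is $\nabla F_\theta$, and its conditional second moment is at most $3d+4d$. Hence (2) holds.

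For a programmed vector $\mathbf u$, write

$$
\delta_i=D_i(\mathbf u),\quad m_i=M_i(\mathbf u),\quad r_i=(u_{2i-1}^2+u_{2i}^2)^{1/2},\quad s_i=(r_i^2+b^2)^{1/2}.
$$

Note that $|m_i|\le r_i\le s_i$. From now on $D_i$, $M_i$, $\Psi_\theta$, $W$, $U$ and $\Lambda$ are evaluated at $\tilde{\mathbf u}$. The pairs $(D_i,M_i)$ are independent and Gaussian, with

$$
D_i\sim N(\delta_i,s_i^2),\quad M_i\sim N(m_i,\sigma^2s_i^2/2),\quad\operatorname{Cov}(D_i,M_i)=\sigma^2\delta_im_i. \tag{16}
$$

Each partial derivative of $U$ is at most $C/(\sigma\sqrt d)$ in absolute value. The first $2d$ coordinates of $\tilde{\mathbf u}$ have total variance at most $\sigma^2(\|\mathbf u\|^2+b^2d)$. So for $\|\mathbf u\|\le2R$, the variable $U$ is a $C$-Lipschitz function of a standard Gaussian vector. An $L$-Lipschitz function $f$ of such a vector satisfies $Ee^{f-Ef}\le e^{L^2/2}$ [17, Theorem 5.5]. Thus

$$
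Ee^{\pm(U-EU)}\le C. \tag{17}
$$

We first show that a good output identifies most of $\theta$. For any $\mathbf x$, let $\hat\theta_i(\mathbf x)$ be $1$ if its $i$th pair has norm less than $3r_*/2$, and $2$ otherwise.

**Lemma 4** *If $c_1$ is small enough and $C_1$ is large enough, then for all $\mathbf x$ and $\theta$,*

$$
J_\theta(\mathbf x)-\min_{\|\mathbf x'\|\le R}J_\theta(\mathbf x')\ge c_0\sigma\eta\Big(\#\{i:\hat\theta_i(\mathbf x)\ne\theta_i\}-\frac d8\Big).
$$

**Proof:** From (14),

$$
\sigma\eta\Psi_\theta\le F_\theta\le\sigma\eta\Psi_\theta+\sigma\sqrt d\,e^{U-\tau\sqrt d}. \tag{18}
$$

Since $H_a$ is even and convex, $E[H_a(\delta_i+s_iZ)]\ge E[H_a(r_iZ)]$. With $m_i\le r_i$ and (12), we obtain

$$
J_\theta(\mathbf x)\ge\sigma\eta\sum_i\kappa_{\theta_i}(r_i)\ge\sigma\eta\Big(\sum_i\kappa^*_{\theta_i}+c_0\,\#\{i:\hat\theta_i\ne\theta_i\}\Big).
$$

Let $\mathbf x'$ have both entries of pair $i$ equal to $\theta_ir_*/\sqrt2$, and zeros elsewhere. Then $\|\mathbf x'\|\le R$. At this point $\delta_i=0$, $m_i=r_i=\theta_ir_*$ and $0\le s_i-r_i\le Cb^2$. Therefore

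$$
0\le E\Psi_\theta\le\sum_i\kappa^*_{\theta_i}+Cb^2d,\qquad EW\le Cb^2d .
$$

By (17) and (18),

$$
J_\theta(\mathbf x')\le\sigma\eta\sum_i\kappa^*_{\theta_i}+C\sigma\eta b^2d+C\sigma\sqrt d\,e^{(Cb^2-\tau)\sqrt d}.
$$

For small $c_1$, the second term is at most $c_0\sigma\eta d/16$. For large $C_1$, (13) bounds the exponential by $\eta^{C_1}\le2^{1-C_1}\eta$. The third term is then also at most $c_0\sigma\eta d/16$. **Q.E.D.**

Next we show that one query reveals little. Let $P_\theta$ be the law of the response to $\mathbf u$. Let $\theta^i$ be $\theta$ with its $i$th entry changed, and let $\mathrm{KL}$ denote relative entropy.

**Lemma 5** *For every $\theta$ and every $\|\mathbf u\|\le2R$,*

$$
\sum_{i=1}^d\mathrm{KL}(P_\theta\,\|\,P_{\theta^i})\le C\eta^2\tau d .
$$

**Proof:** Reveal $O=(|D_i|,M_i)_{i\le d}$ and $B$ together with $\mathbf g$. This can only increase the divergences. We apply the chain rule in the order $O$, $B$, $\mathbf g$.

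The law of $O$ does not depend on $\theta$, and $\Lambda$ is a function of $O$ and $\theta$. Changing $\theta_i$ moves the log odds of $B$ by at most $\eta/\sqrt d$, since $|H_1-H_2|\le1$. So $B$ contributes at most $\eta^2/(8d)$ for each $i$.

Given $O$, the signs of the $D_i$ are independent of one another and of $B$. Their means

$$
\beta_i=E\big[\operatorname{sign}D_i\,\big|\,|D_i|,M_i\big]
$$

do not depend on $\theta$. If $B=0$, the conditional law of $\mathbf g$ is therefore free of $\theta$.

If $B=1$, then $\theta_i$ affects only the half difference $(g_{2i-1}-g_{2i})/2$. This variable is conditionally independent of the other half differences and of all the pair sums. Its conditional density is

$$
\phi(v)\,e^{-a^2/2}(\cosh av+\beta_i\sinh av),\qquad a=\eta H'_{\theta_i}(|D_i|)\le\eta\min\{1,|D_i|\}. \tag{19}
$$

The factor after $\phi(v)$ is at least $e^{-1-|v|}$. It differs from $1$ by at most $C(a^2+|\beta_i|a)e^{|v|}$. Put $I_i=\beta_i^2\min\{1,|D_i|\}$. The $\chi^2$ divergence between the two versions of (19), or from either version to $\phi$, is then at most $C(\eta^4+\eta^2I_i)$. Hence

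$$
\sum_i\mathrm{KL}(P_\theta\|P_{\theta^i})\le\frac{\eta^2}8+C\eta^4d+C\eta^2E\Big[\Lambda\sum_iI_i\Big]. \tag{20}
$$

We now compare $I_i$ with the $i$th term of $W$. Let $w_i=E|D_i|-\sqrt{2/\pi}\,m_i$, so that $EW=\sum_iw_i$. The function $v\mapsto E|v+Z|$ is even, equals $\sqrt{2/\pi}$ at $0$, and has second derivative $2\phi(v)$. As $m_i\le s_i$, for $s_i>0$ we get

$$
w_i\ge c\min\{|\delta_i|,\delta_i^2/s_i\}.
$$

We claim that $EI_i\le Cw_i$. If $s_i=0$, both sides vanish. If $|\delta_i|\ge s_i/2$, then $EI_i\le E|D_i|\le3|\delta_i|\le Cw_i$.

In the remaining case $|\delta_i|<s_i/2$. By (16), the correlation $\varrho$ of $D_i$ and $M_i$ satisfies $|\varrho|\le\sqrt2|\delta_i|/s_i\le1/\sqrt2$. Given $M_i$, the variable $D_i$ is normal with variance $s_i^2(1-\varrho^2)\ge s_i^2/2$. Its conditional mean is $\delta_i'=\delta_i+\varrho s_iZ'$, where $Z'$ is the standardized $M_i$. Consequently

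$$
|\beta_i|=\left|\tanh\frac{|D_i|\,\delta_i'}{s_i^2(1-\varrho^2)}\right|\le\frac{2|D_i||\delta_i'|}{s_i^2}.
$$

By Cauchy–Schwarz, $EI_i\le4s_i^{-4}E[|D_i|^3\delta_i'^2]\le C\delta_i^2/s_i\le Cw_i$. This proves the claim.

The $I_i$ are independent and lie in $[0,1]$, so their sum has variance at most $d$. Since $0\le\Lambda\le1$,

$$
E\Big[\Lambda\sum_iI_i\Big]\le C\,E\Lambda\cdot EW+\sqrt d .
$$

It remains to show that $E\Lambda$ is small when $EW$ is large. We have $H_a(v)\le2+|v|$ and $\sum_i|m_i|\le2R\sqrt d\le Cd$. Hence $E\Psi_\theta\le EW+Cd$, and so $\sqrt d\,EU\ge EW/2-C\eta d$. Using $\Lambda\le e^{\tau\sqrt d-U}$, (17) and $\eta\le\tau$, we find an absolute $C_2$ such that

$$
E\Lambda\le C\exp\frac{C_2\tau d-EW/2}{\sqrt d}.
$$

If $EW\le4C_2\tau d$, then $E\Lambda\cdot EW\le4C_2\tau d$. Otherwise $E\Lambda\cdot EW\le C\,EW\,e^{-EW/(4\sqrt d)}\le C\sqrt d$. Since $\tau\ge d^{-1/2}$, both cases give

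$$
E\Big[\Lambda\sum_iI_i\Big]\le C\tau d. \tag{21}
$$

Insert (21) into (20) and use $\eta^2\le\tau$ and $\tau d\ge1$. **Q.E.D.**

**Theorem 3 (Lower bound)** *For every $n\ge1$, $T\ge3$ and $S_A\ge0$,*

$$
\mathcal E_T\ge\frac{cKR}{\sqrt T}\Big(1+\sigma(\ln T)^{-1/2}\min\{T^{1/6},n^{1/4},\Gamma^{1/6}\}\Big).
$$

*If $S_A=0$ and $n\ge CT$, then $\mathcal E_T\ge c\sigma KR\,T^{-1/3}$. The latter bound holds even for responses $\mathbf g=\nabla F(\tilde{\mathbf u})+\mathbf b_L$ with isotropic Gaussian $\mathbf b_L$.*

**Proof:** The term $cKR/\sqrt T$ is classical. Take $F=\pm Ky_1/(4\sqrt T)$, with $N(0,K^2/4)$ noise in the first gradient entry. Then $J=F$. The two laws of the $T$ responses have divergence $1/2$, so by Pinsker's inequality any learner chooses the wrong sign with average probability at least $1/4$.

Let $\nu=\min\{T^{1/6},n^{1/4},\Gamma^{1/6}\}$. If $\nu$ is below an absolute constant, the classical term suffices. Otherwise choose

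$$
d=\lfloor\nu^4/2\rfloor,\qquad\eta=c_2\nu/\sqrt{T\ln T},
$$

with a small absolute $c_2\le1/2$. Then $b^2=8r_*^2d/\Gamma\le C\nu^{-2}\le c_1$ and $\eta\le c_2\nu^{-2}$. By (13),

$$
T\eta^2\tau\le Cc_2^2\big(1+\ln(1/c_2)\big). \tag{22}
$$

We finish by Assouad's method [1]. Let $\mathbb P_\theta$ be the law of the whole run of a learner. The chain rule, Lemma 5 and (22) give, for small $c_2$,

$$
\frac1d\sum_i\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\le CT\eta^2\tau\le\frac12 .
$$

By Pinsker's and Jensen's inequalities, the corresponding total variation distances have average at most $1/2$. For uniformly random $\theta$, the expected number of wrong entries of $\hat\theta(\hat{\mathbf x})$ is therefore at least $d/4$. Lemma 4 gives an expected error of at least $c_0\sigma\eta d/8=c\sigma\eta KR$. This proves the first statement.

For the second, take $d=\lfloor n/2\rfloor\ge T$ and $\eta=c_2T^{-1/3}$. Then (22) holds again. Replace $F_\theta$ by

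$$
\sigma\max\{\eta\Psi_\theta,\ W-\tau d\},
$$

and let $B$ indicate that the first term attains the maximum. Put $N(0,2)$ noise on all $n$ coordinates. Now (15) has the form $\nabla F+\mathbf b_L$, with second moment at most $3d+2n\le K^2$.

The new loss satisfies (18), so Lemma 4 still holds. The proof of (21) used only $0\le\Lambda\le\min\{1,e^{\tau\sqrt d-U}\}$, so (21) holds with $B$ in place of $\Lambda$.

Compare the law of $(O,B,\mathbf g)$ with a reference law that does not depend on $\theta$. In the reference law, $B$ is an independent fair bit, and the half differences are independent standard normal when $B=1$. Everything else is unchanged. By the bound following (19) and by (21), the divergence is at most $\ln2+C\eta^2\tau d$ per query.

The mutual information between a uniform $\theta$ and the run is thus at most $T\ln2+CT\eta^2\tau d$. This is at most $d/8$ when $n/T$ is large and $c_2$ is small. The entries of $\theta$ are independent. So Fano's inequality [1] and concavity show that the expected fraction of wrong entries has binary entropy at least $\ln2-1/8$. That fraction must exceed $1/4$, and Lemma 4 applies as before. **Q.E.D.**

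Theorems 2 and 3 together give the main result.

**Theorem 4 (Optimal rate)** *If $S_A=0$, or more generally if $S_A\le S_MR^2/\min\{T,n^{3/2}\}$, then up to absolute constants and powers of $\ln T$,*

$$
\mathcal E_T\asymp KR\Big(T^{-1/2}+\sqrt{S_M}\,\min\{T^{-1/3},\,n^{1/4}T^{-1/2}\}\Big).
$$

*The same expression gives the supremum of $\mathcal E_T$ over all $S_A\ge0$.*

**Proof:** The condition on $S_A$ gives $\Gamma^{1/4}\ge\Gamma^{1/6}\ge\min\{T^{1/6},n^{1/4}\}$. Hence $\Gamma$ drops out of both theorems. For the supremum, use Theorem 2 for every $S_A$ and Theorem 3 for $S_A=0$. **Q.E.D.**

## 4. CONCLUSION

The best weights for a network with hidden Gaussian weight noise and a convex loss can be learned from its noisy gradients alone. The error left by plain gradient descent is removed by randomizing the programmed weights. For nonconvex losses, the same device drives the gradient of the desired objective, with weight decay, to zero with probability one.

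Hidden MWN still has a cost that no algorithm can avoid. Up to logarithmic factors, reaching error $\varepsilon KR$ takes

$$
\varepsilon^{-2}\Big(1+S_M\min\big\{\sqrt{S_M}/\varepsilon,\ \sqrt n\big\}\Big)
$$

gradients. AWN acts in the opposite direction: for every fixed $S_A>0$, Theorem 2 gives the exponent $1/2$ uniformly in $n$.

Two gaps remain. The logarithmic factors are not matched. When the AWN is strong enough to improve the rate, our bounds place the exponent of $\Gamma$ between $1/6$ and $1/4$ but do not determine it.

## REFERENCES

[1] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[2] A.F. Murray and P.J. Edwards, *Enhanced MLP performance and fault tolerance resulting from synaptic weight noise during training*, IEEE Transactions on Neural Networks, Vol.5(5), 792-802, 1994.

[3] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

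[4] B. Kong, H. Zhang and K. Yuan, *On the convergence of stochastic gradient descent with perturbed forward-backward passes*, arXiv:2602.20646, 2026.

[5] C. Su and J. Sum, *Effect of weight noise and gradient noise on learning*, Institute of Technology Management, National Chung Hsing University.

[6] D.H. Root, *The existence of certain stopping times on Brownian motion*, Annals of Mathematical Statistics, Vol.40(2), 715-718, 1969.

[7] G. An, *The effects of adding noise during backpropagation training on a generalization performance*, Neural Computation, Vol.8, 643-674, 1996.

[8] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, 233-257, Academic Press, 1971.

[9] J.C. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt, *Performative prediction*, Proceedings of ICML, 2020.

[10] J.C. Spall, *Adaptive stochastic approximation by the simultaneous perturbation method*, IEEE Transactions on Automatic Control, Vol.45(10), 1839-1853, 2000.

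[11] J. Sum, C.S. Leung and K. Ho, *Convergence analyses on on-line weight noise injection-based training algorithms for MLPs*, IEEE Transactions on Neural Networks and Learning Systems, Vol.23(11), 1827-1840, 2012.

[12] J. Sum, C.S. Leung and K. Ho, *A limitation of gradient descent learning*, IEEE Transactions on Neural Networks and Learning Systems, Vol.31(6), 2227-2232, 2020.

[13] K. Ho, C.S. Leung and J. Sum, *Convergence and objective functions of some fault/noise-injection-based online learning algorithms for RBF networks*, IEEE Transactions on Neural Networks, Vol.21(6), 938-947, 2010.

[14] K. Ho, C.S. Leung and J. Sum, *Objective functions of online weight noise injection training algorithms for MLPs*, IEEE Transactions on Neural Networks, Vol.22(2), 317-323, 2011.

[15] K. Temme, S. Bravyi and J.M. Gambetta, *Error mitigation for short-depth quantum circuits*, Physical Review Letters, Vol.119, 180509, 2017.

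[16] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geometric and Functional Analysis, Vol.6, 587-600, 1996.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[18] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, Advances in Neural Information Processing Systems, 2019.

[19] T. Hesterberg, *Weighted average importance sampling and defensive mixture distributions*, Technometrics, Vol.37(2), 185-194, 1995.

[20] V. Joshi et al., *Accurate deep neural network inference using computational phase-change memory*, Nature Communications, Vol.11, 2473, 2020.

[21] X. Hu, Prashanth L.A., A. György and C. Szepesvári, *(Bandit) convex optimization with biased noisy gradient oracles*, Proceedings of AISTATS, 2016.

[22] Y. Fang and X. Wang, *A controlled diagnostic study of hardware-induced distortions in hardware-aware training*, arXiv:2605.09416, 2026.

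[23] Y. Hikima and A. Takeda, *Zeroth-order methods for nonconvex stochastic problems with decision-dependent distributions*, arXiv:2412.20330.

[24] Z. Han, R.B. Feng, W.Y. Wan and C.S. Leung, *Online training and its convergence for faulty networks with multiplicative weight noise*, Neurocomputing, Vol.155, 53-61, 2015.
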